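\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Controllability of Quasilinear Non-negative Definite Systems:\\
a Counterexample and a Short Proof\\ under a Quantitative Gramian Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Djordjevic, Konjik, Mitrovi\'c and Novak state that the system
$y'=-A(t,y)y+B(t,y)u$, with smooth coefficients, $A$ symmetric non-negative
definite and $B$ bounded, is globally controllable if the Gramian of every
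frozen linear system is invertible. We show that this statement and its
stochastic variant are false. We then prove global controllability, without
uniqueness of the control, under the condition
$\limsup_{R\to\infty}R^2\lambda(R)=\infty$, where $\lambda(R)$ is the best
lower bound for the Kalman Gramians along paths in the ball of radius $R$. The
rate $R^{-2}$ is optimal. The proof is a short shooting argument in $\R^d$ and
needs no fixed point theorem in a function space. Under a mean square form of
the condition we also obtain averaged controllability of the corresponding
SDEs. There the diffusion coefficient is chosen together with the control, and
$A$, $B$ are locally bounded and locally Lipschitz, uniformly in time and in
the sample point.

\vskip5pt\noindent
{\bf MSC (2020):} Primary: 93B05; Secondary: 34H05, 93C15, 60H10
\end{abstract}

\section{Introduction}

A system is controllable if a suitable input carries it from any initial state
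to any target in a given time. For linear ODEs this is decided by a single
matrix, the Gramian, which has to be invertible (see e.g.\
\cite[Chapter 1]{Coron}). It is natural to ask how much of this criterion
survives for the quasilinear problem
\begin{equation}\label{ode}
y'(t)=-A(t,y(t))y(t)+B(t,y(t))u(t),\qquad y(0)=y^0,\quad y(T)=y^T .
\end{equation}

Let us recall the usual approach. One freezes a path $v$ in the coefficients,
\begin{equation}\label{frozen}
y'(t)=-A(t,v(t))y(t)+B(t,v(t))u(t),
\end{equation}
and steers this linear system by means of its inverse Gramian. One then shows
that the resulting operator $v\mapsto y$ on $C([0,T];\R^d)$ is continuous and
compact and preserves a ball, and applies the Schauder theorem. For bounded
coefficients and Gramians bounded below \emph{uniformly in $v$}, this goes back
to Davison and Kunze \cite{DK}, and no sign condition on $A$ is needed. See
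also \cite[Theorem 3.40]{Coron}, the surveys \cite{BD,Klamka}, and the recent
extension \cite{TC}.

Djordjevic, Konjik, Mitrovi\'c and Novak \cite{DKMN} consider symmetric
non-negative definite, possibly unbounded $A$, and assume only that a Gramian
associated with \eqref{frozen} is invertible \emph{for each $v$}. Their main
result \cite[Theorem 3.1]{DKMN} asserts that \eqref{ode} then has a unique
solution $(y,u)$ for all data. Their Theorem 4.2 asserts the same for the
averaged control of SDEs. (For averaged control see \cite{Zuazua}, and for the
linear stochastic theory see \cite{WYYY}.)

These theorems cannot be proved as stated, because both are false. We give a
planar autonomous counterexample with constant $B$. The hypothesis therefore
has to be changed and the uniqueness claim dropped, and what we prove is a
corrected statement. It allows the Gramians along paths of size $R$ to
degenerate as $R\to\infty$, provided that they do so more slowly than $R^{-2}$.
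At the rate $R^{-2}$ itself, controllability can fail.

The proof is simpler than the scheme described above. We solve the state
equation and the adjoint equation together, forward in time, and regard the
initial adjoint state $p\in\R^d$ as the only unknown. A single inequality shows
both that some $p$ hits the target and that the corresponding trajectory stays
in the ball of radius $R$. There is no operator on a function space, no
compactness argument and no inversion of a Gramian. The time rescaling and
continuous induction of \cite{DKMN} are not needed either. The ingredients are
classical. Controls of the form $B^*\vphi$ and the duality identity come from
the linear theory \cite{Coron,Lions} and are also used in \cite{DKMN}, and
shooting combined with the Brouwer degree is a standard tool for boundary value
problems (see e.g.\ \cite{Kras}).

The plan is the following. Section 2 contains the assumptions and the
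counterexample. The corrected theorem for ODEs is proved in Section 3 (Theorem
\ref{main-T}). Its stochastic counterpart, which needs a separate and longer
argument, is proved in Section 4 (Theorem \ref{main-S}). In Section 5 we apply
both to a family of examples and deduce that the rate is optimal.

\section{Notation, assumptions, and a counterexample}

The time $T>0$ is fixed. We write $|\cdot|$ for the Euclidean norm and the
induced matrix norm, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $^*$ for
transposition. By $\pi_R$ we denote the radial projection of $\R^d$ onto the
closed ball of radius $R$ about the origin.

Let $W$ be an $n$-dimensional Wiener process on $(\Omega,\cF,{\bf P})$, with
completed natural filtration $(\cF_t)$. The stochastic form of \eqref{ode} is
\begin{equation}\label{sde}
dy=\big(-A(t,y)y+B(t,y)u\big)\,dt+Z\,dW,\qquad y(0)=y^0,\quad E\,y(T)=y^T,
\end{equation}
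where $A$ and $B$ may also depend on $\omega$. As in \cite{DKMN}, the process
$Z$ is one of the unknowns. Since $\cF_0$ is trivial, the initial value of an
adapted solution is a constant vector.

\begin{defin}
The deterministic system is \emph{exactly controllable} if, for all
$y^0,y^T\in\R^d$, problem \eqref{ode} has a solution $y\in C^1([0,T];\R^d)$,
$u\in C([0,T];\R^n)$. The stochastic system is \emph{controllable in average}
if, for all $y^0,y^T\in\R^d$, problem \eqref{sde} has a progressively
measurable solution with $y\in L^2(\Omega;C([0,T]))$ and
$u,Z\in L^2(\Omega\times(0,T))$.
\end{defin}

We assume throughout that, for all values of the arguments,
\begin{itemize}
\item[(i)] $A(t,\xi)\in\R^{d\times d}$ is symmetric and non-negative definite;
\item[(ii)] $B(t,\xi)\in\R^{d\times n}$ satisfies $|B(t,\xi)|\le\beta$ for a
constant $\beta$.
\end{itemize}
Apart from smoothness, the only other hypothesis in \cite{DKMN} is:
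\begin{itemize}
\item[(iii)] for every continuous path $v$ the matrix
\[
G_c(v)=\int_0^T e^{-\int_0^tA(s,v(s))ds}\,B(t,v(t))B(t,v(t))^*\,
e^{-\int_0^tA(s,v(s))ds}\,dt
\]
is invertible. In the stochastic case, $E\,G_c(v)$ is invertible for every
$v\in L^2(\Omega;C([0,T]))$.
\end{itemize}
In general $G_c(v)$ is not the Kalman Gramian of \eqref{frozen}. The latter is
\[
G(v)=\int_0^T\Phi_v(T,t)\,B(t,v(t))B(t,v(t))^*\,\Phi_v(T,t)^*\,dt,
\]
where $\Phi_v(t,s)$ is the transition matrix of $x'=-A(t,v(t))x$. Note that (i)
gives $|\Phi_v(t,s)|\le1$ for $s\le t$. The counterexample works with either
Gramian.

\begin{prop}\label{counter}
Let $d=2$, $n=1$, and
\begin{equation}\label{example}
A(\xi)=\theta(\xi)J,\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B=\begin{pmatrix}1\\0\end{pmatrix},
\end{equation}
with $\theta(\xi)=(1+|\xi|^2)^{-1/2}$. These coefficients are smooth and
satisfy {\rm(i)}, {\rm(ii)} and {\rm(iii)}, also with $G$ in place of $G_c$.
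The system is neither exactly controllable nor controllable in average.
\end{prop}

\begin{proof}
The eigenvalues of $J$ are $0$ and $2$, so (i) holds, and (ii) is clear. For
$q\in\R^2$,
\begin{equation}\label{expJ}
\la q,e^{-\sigma J}B\ra=\tfrac12(q_1-q_2)+\tfrac12(q_1+q_2)e^{-2\sigma}.
\end{equation}
The numbers $\la G_c(v)q,q\ra$ and $\la G(v)q,q\ra$ are the integrals over
$[0,T]$ of the square of \eqref{expJ}, with $\sigma=\int_0^t\theta(v)\,ds$ and
$\sigma=\int_t^T\theta(v)\,ds$ respectively. In both cases $\sigma$ is strictly
monotone in $t$, so the integral vanishes only for $q=0$. Thus both Gramians
are positive definite for every path, and so are their expectations.

On the other hand, the drift of $y_2$ is $-(y_1+y_2)/\sqrt{1+|y|^2}$, whose
modulus is at most $\sqrt2$ whatever the control. Hence
$|y_2(T)-y_2^0|\le\sqrt2\,T$ in the deterministic case. In the stochastic case
$\int_0^TZ\,dW$ has mean zero, so $|E\,y_2(T)-y^0_2|\le\sqrt2\,T$. In neither
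case can $y^0=0$ be steered to $y^T=(0,2T)$.
\end{proof}

\begin{rem}
In the proof of \cite[Theorem 3.1]{DKMN}, the rescaling constant $K_1$ is
chosen depending on $v$, whereas the Leray--Schauder argument needs one
constant for all $v$. Moreover, the continuation step does not show that the
state tends to $y^T$.
\end{rem}

\begin{rem}\label{forced}
Two further changes in the statement are unavoidable.

(a) The control is not unique. For $d=n=1$, $A=0$, $B=1$, one can add to $u$
any continuous function with zero integral.

(b) Even a uniform lower bound for $G_c$ does not suffice. For
$A={\rm diag}(0,1)$ and $B(t)=(1,e^{-t})^*$, the matrix $G_c$ is the Gram
matrix of the functions $1$ and $e^{-2t}$. It is invertible and independent of
$v$. Yet $e^ty_2-y_1$ is constant along every controlled trajectory.
\end{rem}

We therefore work with $G$, and we measure its invertibility by
\[
\lambda(R)=\inf\big\{\la G(v)q,q\ra:\ |q|=1,\ v\in C([0,T];\R^d),\
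\max|v|\le R\big\}.
\]
The solutions of the adjoint equation $\vphi'=A(t,v(t))\vphi$ are
$\vphi(t)=\Phi_v(T,t)^*\vphi(T)$. So, by the definition of $\lambda(R)$, they
satisfy
\begin{equation}\label{obs}
\int_0^T|B(t,v(t))^*\vphi(t)|^2dt\ge\lambda(R)\,|\vphi(T)|^2
\qquad\text{whenever }\max|v|\le R .
\end{equation}

\section{The exact control problem for ODEs}

We use Brouwer's theorem in the following standard form
\cite[Chapter 1]{Deimling}. \emph{Let $F$ be a continuous map from the ball
$\{|p|\le r\}\subset\R^d$ to $\R^d$. If its restriction to the sphere
$\{|p|=r\}$ is homotopic in $\R^d\setminus\{0\}$ to the map $p\mapsto p$, then
$F$ has a zero.}

\begin{thm}\label{main-T}
Let $A$ and $B$ be continuous on $[0,T]\times\R^d$, locally Lipschitz in $\xi$
uniformly in $t$, and satisfy {\rm(i)} and {\rm(ii)}. Put $M=|y^0|+|y^T|$, and
suppose that for some $R>0$
\begin{equation}\label{cond}
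\lambda(R)>0\quad\text{and}\quad |y^0|+\beta M\sqrt{T/\lambda(R)}\le R .
\end{equation}
Then \eqref{ode} has a solution $y\in C^1([0,T];\R^d)$, $u\in C([0,T];\R^n)$
with $\|u\|\le M/\sqrt{\lambda(R)}$. In particular, the system is exactly
controllable if
\begin{equation}\label{rate}
\limsup_{R\to\infty}R^2\lambda(R)=\infty .
\end{equation}
\end{thm}

\begin{proof}
Write $\lambda=\lambda(R)$. For $p\in\R^d$ consider the Cauchy problem
\begin{equation}\label{shoot}
\begin{aligned}
y'&=-A(t,\pi_Ry)\,y+B(t,\pi_Ry)\,u, &\qquad y(0)&=y^0,\\
\vphi'&=A(t,\pi_Ry)\,\vphi, & \vphi(0)&=p,
\end{aligned}
\qquad\text{where } u=B(t,\pi_Ry)^*\vphi .
\end{equation}
Its right-hand side is locally Lipschitz and of linear growth in $(y,\vphi)$.
Hence it has a unique solution on $[0,T]$, which depends continuously on $p$.

By (i), $|\vphi|$ is non-decreasing. Together with \eqref{obs} for $v=\pi_Ry$,
this gives
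\begin{equation}\label{chain}
|p|\le|\vphi(t)|\le|\vphi(T)|\le\|u\|/\sqrt\lambda,\qquad 0\le t\le T.
\end{equation}
Since $A$ is symmetric, $\la y,\vphi\ra'=|u|^2$. Integrating and using
\eqref{chain}, we get
\begin{equation}\label{key}
\la y(T)-y^T,\vphi(T)\ra=\|u\|^2+\la y^0,p\ra-\la y^T,\vphi(T)\ra
\ge\|u\|\Big(\|u\|-\frac{M}{\sqrt\lambda}\Big).
\end{equation}

Fix $r>M/\lambda$ and let $|p|=r$. Deform $p$ into $\vphi(T)$ along the path
$\vphi(t)$, and then deform $\vphi(T)$ into $F(p):=y(T)-y^T$ along the straight
segment. The path avoids the origin by \eqref{chain}. So does the segment,
because $\|u\|\ge r\sqrt\lambda>M/\sqrt\lambda$ makes the scalar product in
\eqref{key} positive. By Brouwer's theorem there is a $p$ with $F(p)=0$, that
is, $y(T)=y^T$.

For this $p$, inequality \eqref{key} gives $\|u\|\le M/\sqrt\lambda$. The
transition matrices are contractions, so variation of constants and
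\eqref{cond} yield
\[
|y(t)|\le|y^0|+\beta\sqrt T\,\|u\|\le R .
\]
Thus $\pi_Ry=y$, and $(y,u)$ solves \eqref{ode}. Finally, dividing the second
inequality in \eqref{cond} by $R$, we see that \eqref{rate} provides a suitable
$R$ for any data.
\end{proof}

\begin{rem}
Condition \eqref{rate} holds in particular if $G(v)\ge cI$ for all $v$, with
one constant $c>0$. If we know only that $G(0)$ is invertible, then
$\lambda(R)>0$ for small $R$ by continuity, and \eqref{cond} gives the
classical controllability for small $y^0$ and $y^T$.
\end{rem}

\section{The averaged control problem for SDEs}

If $A$ and $B$ are not random, Theorem \ref{main-T} applies to \eqref{sde} with
$Z=0$. For random coefficients we use the following analogue of $\lambda(R)$:
\[
\Lambda(R)=\inf\Big\{E\la G(v)q,q\ra:\ |q|=1,\ v\text{ bounded and
progressively measurable},\ \sup_tE|v(t)|^2\le R^2\Big\}.
\]

\begin{thm}\label{main-S}
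Let $A(\cdot,\xi)$ and $B(\cdot,\xi)$ be progressively measurable and satisfy
{\rm(i)} and {\rm(ii)}. Assume that on each ball of $\R^d$ they are bounded and
Lipschitz in $\xi$, with constants independent of $(\omega,t)$. Put
$M=|y^0|+|y^T|$, and suppose that for some $R>0$
\[
\Lambda(R)>0\quad\text{and}\quad|y^0|+\beta M\sqrt{T/\Lambda(R)}<R .
\]
Then \eqref{sde} has a progressively measurable solution with $y$ continuous
and bounded, $u$ bounded, and $Z\in L^2(\Omega\times(0,T))$. In particular, the
system is controllable in average if
$\limsup_{R\to\infty}R^2\Lambda(R)=\infty$.
\end{thm}

The proof again rests on Brouwer's theorem. We freeze only processes from a
finite-dimensional space, and we absorb the resulting error by shifting the
target. The representation of the state through the adjoint state in Step 2 is
a decoupling device familiar from linear-quadratic control (cf.\ \cite{LZ}).

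\begin{proof}
Choose $0<\mu<\Lambda(R)$ and $0<\eps\le1$ such that
\begin{equation}\label{choice}
|y^0|+\beta(M+\eps)\sqrt{T/\mu}\le R,
\end{equation}
and put $\kappa=(M+\eps)/\mu$ and $\rho=|y^0|+\beta^2T\kappa$. Constants $C$
do not depend on the parameters $h$, $v$, $z$ introduced below.

\emph{Step 1: a finite-dimensional space of processes.} Let $h=2^{-l}T$ and
$t_k=kh$. Round each increment $W(t_k)-W(t_{k-1})$ to the nearest point of a
finite set, chosen so that the sum of the moduli of the errors tends to zero in
probability as $h\to0$. Let $\cG_k\subset\cF_{t_k}$ be the finite
$\sigma$-algebra generated by the first $k$ rounded increments. Let $V_h$ be
the finite-dimensional space of (vector or matrix valued) processes which, on
each $[t_k,t_{k+1})$, are constant in time and $\cG_k$-measurable. The
orthogonal projection $\Pi_h$ of $L^2(\Omega\times(0,T))$ onto $V_h$ averages
over the cells $D\times[t_k,t_{k+1})$, where $D$ is an atom of $\cG_k$.

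We have $\Pi_hg\to g$ in $L^2$ for every progressively measurable $g\in L^2$.
Indeed, such $g$ are approximated by finite sums of processes
${\bf 1}_{[s,s')}(t)\,\psi(W(s_1),\dots,W(s_j))$, where $s_i\le s<s'$ are
dyadic multiples of $T$ and $\psi$ is bounded and continuous. Rounding the
increments approximates each of these by elements of $V_h$.

Put $A_h(\cdot,\xi)=\Pi_hA(\cdot,\xi)$ and $B_h(\cdot,\xi)=\Pi_hB(\cdot,\xi)$.
Averaging preserves (i), (ii), and the local bounds and Lipschitz constants.
Using finite nets in the ball $|\xi|\le\rho$, we therefore obtain
\[
\delta_h:=E\int_0^T\sup_{|\xi|\le\rho}\big(|A-A_h|+|B-B_h|\big)(t,\xi)\,dt
\longrightarrow0\qquad(h\to0).
\]
Our parameters will range over the compact convex set
\[
K=\big\{(v,z)\in V_h\times\R^d:\ |v|\le\rho,\ \ \sup_tE|v(t)|^2\le R^2,\ \
|z|\le\eps\big\}.
\]

\emph{Step 2: the linear problem with target $y^T+z$.} Let $(v,z)\in K$. The
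processes $a(t)=A_h(t,v(t))$ and $b(t)=B_h(t,v(t))$ belong to $V_h$. Let $\Phi$
be the transition matrix of $x'=-ax$, and put
\[
P(t)=\int_0^t\Phi(t,s)b(s)b(s)^*\Phi(t,s)^*ds .
\]
Then $P'=-aP-Pa+bb^*$ and $0\le P\le\beta^2TI$. By variation of constants,
$|\Phi(T,t)-\Phi_v(T,t)|\le\int_0^T|a-A(s,v)|\,ds$, and hence
$|E\,P(T)-E\,G(v)|\le C\delta_h$. From now on $h$ is so small that
$E\,P(T)\ge\mu I$ on all of $K$. The vector
\[
q=(E\,P(T))^{-1}\big(y^T+z-E\,\Phi(T,0)y^0\big)
\]
then satisfies $|q|\le\kappa$ and $E\la P(T)q,q\ra\le(M+\eps)^2/\mu$. Define
\begin{equation}\label{phi}
\vphi(t)=E\big[\Phi(T,t)^*q\,|\,\cF_t\big]
=\Phi(0,t)^*E\big[\Phi(T,0)^*q\,|\,\cF_t\big],
\end{equation}
and put $u=b^*\vphi$ and $x(t)=\Phi(t,0)y^0+P(t)\vphi(t)$. We have
$|\vphi|\le\kappa$, $|u|\le\beta\kappa$ and $|x|\le\rho$. By the martingale
representation theorem, $d\vphi=a\vphi\,dt+\zeta\,dW$ with $\zeta\in L^2$.
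Therefore
\begin{equation}\label{lin}
x(t)=y^0+\int_0^t(-ax+bu)\,ds+m(t),\qquad m(t)=\int_0^tP\zeta\,dW,\qquad
E\,x(T)=y^T+z .
\end{equation}

By the It\^o formula, $\la P\vphi,\vphi\ra$ has the non-negative drift
$|u|^2+{\rm tr}(\zeta^*P\zeta)$. Thus
\[
E|P(t)\vphi(t)|^2\le\beta^2T\,E\la P(t)\vphi(t),\vphi(t)\ra
\le\beta^2T\,E\la P(T)q,q\ra\le\beta^2T(M+\eps)^2/\mu ,
\]
and \eqref{choice} gives $E|x(t)|^2\le R^2$. The vector $\Phi(T,0)^*q$ is a
function of the rounded increments, which are independent. Hence $\vphi(t_k)$
and $x(t_k)$ are $\cG_k$-measurable. So the process $\bar x$, equal to $x(t_k)$
on $[t_k,t_{k+1})$, satisfies all the conditions imposed on $v$ in $K$.
Moreover, \eqref{lin} shows that $|m|\le C$, and the orthogonality of
martingale increments yields
\begin{equation}\label{sample}
E\int_0^T|x-\bar x|^2dt\le Ch^2+2h\,E|m(T)|^2\le Ch .
\end{equation}

\emph{Step 3: a solution of the nonlinear equation.} With
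$\pi=\pi_{2\rho+1}$, put
\[
f(t,\xi)=-A(t,\pi\xi)\pi\xi+B(t,\pi\xi)u(t),\qquad r(t)=|f(t,x)+ax-bu| .
\]
The function $f$ is Lipschitz in $\xi$, with a constant $L$ independent of
$\omega,t,h,v,z$. Also,
\begin{equation}\label{res}
E\int_0^Tr\,dt\le C\,E\int_0^T|x-v|\,dt+C\delta_h .
\end{equation}
Let $\eta=\eps e^{-LT}/4$. Let $\tau$ be the time at which
$\int_0^tr\,ds+\eta t/T$ reaches $2\eta$, with $\tau=T$ if this does not
happen. Pathwise Picard iteration gives a unique continuous adapted solution of
\[
y(t)=y^0+\int_0^tf(s,y(s))\,ds+m(t\wedge\tau).
\]
By \eqref{lin} and the Gronwall inequality, $|y-x|\le2\eta e^{LT}=\eps/2$ on
$[0,\tau]$. After $\tau$ the noise is switched off, and
$\la f(t,\xi),\xi\ra\le\beta^2\kappa|\xi|$ by (i). Hence
$|y|\le\rho+\eps/2+\beta^2\kappa T\le2\rho+1$ on $[0,T]$. Thus $\pi y=y$, and
$y$ solves the equation in \eqref{sde} with the control $u$ and with
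$Z={\bf 1}_{[0,\tau]}P\zeta$. Since $\tau<T$ implies $\int_0^Tr\,dt\ge\eta$,
the Markov inequality gives
\begin{equation}\label{err}
|E\,x(T)-E\,y(T)|\le\frac\eps2+\frac{3\rho+1}{\eta}\,E\int_0^Tr\,dt .
\end{equation}

\emph{Step 4: the fixed point.} Consider the map
\[
K\to K,\qquad(v,z)\mapsto\big(\bar x,\ \pi_\eps(E\,x(T)-E\,y(T))\big).
\]
We check that it is continuous. The last conditional expectation in
\eqref{phi} is a linear combination of the finitely many continuous martingales
${\bf P}(D\,|\,\cF_t)$, where $D$ is an atom of $\cG_{2^l}$. Its coefficients
are continuous in $(v,z)$. So, outside a fixed null set, $\vphi$, $u$, $x$, $r$
and, by \eqref{lin}, $m$ depend continuously on $(v,z)$, uniformly in $t$. The
time $\tau$ is continuous in $(v,z)$ because the function defining it has slope
at least $\eta/T$. The Gronwall inequality gives the same for $y$, and
dominated convergence applies to the expectations.

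By the Brouwer fixed point theorem, the map has a fixed point. There
$v=\bar x$, so \eqref{sample}, \eqref{res} and \eqref{err} give
\[
|E\,x(T)-E\,y(T)|\le\eps/2+C(\sqrt h+\delta_h)\le\eps
\]
if $h$ was chosen small enough. Then $\pi_\eps$ leaves this vector unchanged,
and the fixed point equation reads $z=y^T+z-E\,y(T)$. Hence $E\,y(T)=y^T$. The
last assertion follows as in Theorem \ref{main-T}.
\end{proof}

\section{An application to systems with a decaying coupling}

We return to the two-component system \eqref{example}, in which the control
reaches the second component only through the coupling $\theta$. The results
above determine exactly which powers $\theta$ may decay like.

\begin{prop}\label{family}
In \eqref{example}, let $\theta(\xi)=(1+|\xi|^2)^{-\gamma/2}$ with
$\gamma\ge0$. Then
\begin{equation}\label{lower}
\lambda(R)\ge\Lambda(R)\ge\frac{T^3e^{-4T}}{12\,(1+R^2)^{\gamma}} .
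\end{equation}
The system is exactly controllable if and only if $\gamma<1$. The same is true
of controllability in average.
\end{prop}

\begin{proof}
The first inequality follows from the definitions. Let $|q|=1$ and
$g(t)=\exp(-2\int_t^T\theta(v)\,ds)$. By \eqref{expJ},
$\la G(v)q,q\ra=\int_0^T(\alpha_1+\alpha_2g)^2dt$ with
$\alpha_1^2+\alpha_2^2=1/2$. This quadratic form in $(\alpha_1,\alpha_2)$ has
trace at most $2T$ and determinant $\frac12\iint(g(t)-g(t'))^2dt\,dt'$, the
integral being over $[0,T]^2$. Its smallest eigenvalue is at least the
determinant divided by the trace. Since $0<\theta\le1$, we obtain
\[
\la G(v)q,q\ra\ge\frac1{8T}\iint(g(t)-g(t'))^2dt\,dt'
\ge\frac{e^{-4T}}{2T}\iint\Big(\int_t^{t'}\theta(v)\,ds\Big)^2dt\,dt' .
\]
If $E|v(s)|^2\le R^2$ for all $s$, the Jensen inequality gives first
$E\,\theta(v(s))\ge(1+R^2)^{-\gamma/2}$, and then
$E(\int_t^{t'}\theta(v)\,ds)^2\ge(t-t')^2(1+R^2)^{-\gamma}$. As
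$\iint(t-t')^2dt\,dt'=T^4/6$, this proves \eqref{lower}.

For $\gamma<1$, Theorems \ref{main-T} and \ref{main-S} now apply. For
$\gamma\ge1$, the drift of $y_2$ is bounded by $\sqrt2$, and we conclude as in
Proposition \ref{counter}.
\end{proof}

For $0<\gamma<1$ the uniform criterion of \cite{DK} does not apply, because
$G(v)$ tends to the singular matrix $TBB^*$ along constant paths with
$|v|\to\infty$.

\begin{rem}[Optimality of the rate]
Take $\gamma=1$ and replace $A(\xi)$ by $A(\xi/N)$, where $N>0$. This changes
neither $T$ nor $\beta$ nor $\sup|A|$. The drift of $y_2$ remains bounded, so
the system is not controllable in either sense. On the other hand, $\lambda(R)$
and $\Lambda(R)$ are replaced by $\lambda(R/N)$ and $\Lambda(R/N)$, so for the
new system \eqref{lower} gives
\[
\liminf_{R\to\infty}R^2\lambda(R)\ge\liminf_{R\to\infty}R^2\Lambda(R)
\ge N^2\,T^3e^{-4T}/12 .
\]
Since $N$ is arbitrary, the value $\infty$ in \eqref{rate} and in its
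stochastic analogue cannot be replaced by any finite lower bound depending only
on $T$, $\beta$ and $\sup|A|$. This is the sense in which the conditions are
optimal. We do not claim that they are necessary for each individual system.
\end{rem}

\begin{rem}
The porous media type system $y'=-|y|^mAy+Bu$ of \cite{DKMN}, with constant
matrices, $m>0$ and ${\rm rank}\,B<d$, is not covered by our theorems. Contrary
to \cite[Proposition 2.3]{DKMN}, it does not satisfy (iii) either, since
$G_c(0)=G(0)=TBB^*$ is singular.
\end{rem}

\end{document}
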